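\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\one{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of two-sided compression in nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaudhry and Rebrova fit a nonnegative factorization to a row sketch and a column sketch of a matrix by regularized least squares. They prove exact recovery for exactly factorizable data, and expect that for approximately factorizable data the error is comparable to the optimal one. We show that this fails for data-oblivious sketches, and we find the correct rate. Let $\Gamma$ be the size of the data divided by the size of the two sketches. For every fixed rank $r\ge3$, all oblivious subspace embeddings of bounded distortion, and large $\Gamma$, we construct a matrix on which, with probability $0.9$, the squared error is $\Omega(\Gamma)$ times the optimum. This holds at every stationary point and for all regularization weights simultaneously. For Gaussian sketches with suitable sizes and weights, global minimizers satisfy a matching $O(\Gamma)$ bound. We also give a spectral condition under which the regularizers can be dropped in the Gaussian case, and an example in which dropping them destroys exact recovery.
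\end{abstract}
\maketitle

\section{Introduction}

Nonnegative matrix factorization (NMF) describes a dataset through a few additive parts, which are often easier to interpret than singular vectors \cite{LS}. For a matrix $X\in\R_+^{m\times n}$ and a target rank $r$, the best possible error is
\begin{equation}\label{eq:nmf}
\opt(X):=\min_{U\in\R_+^{m\times r},\ V\in\R_+^{n\times r}}\|X-UV^T\|_F^2 .
\end{equation}
If $X$ is too large to keep, one can read it once and retain only the \emph{sketches} $A_1X$ and $XA_2$, where $A_1\in\R^{k_1\times m}$ and $A_2\in\R^{n\times k_2}$ are drawn without looking at the data. We measure the saving by the \emph{compression factor}
\[
\Gamma:=\frac{mn}{k_1n+k_2m},\qquad\text{so that}\qquad \Gamma\le\min\Big\{\frac m{k_1},\frac n{k_2}\Big\}\le2\Gamma .
\]

Chaudhry and Rebrova \cite{CR} propose to learn the factors from these sketches by solving
\begin{equation}\label{eq:problem}
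\min_{U\in\R_+^{m\times r},\ V\in\R_+^{n\times r}}F(UV^T),
\end{equation}
where
\begin{align*}
F(Y):={}&\|A_1(X-Y)\|_F^2+\|(X-Y)A_2\|_F^2
+\lambda_1\|P^\perp_{XA_2}Y\|_F^2+\lambda_2\|YP^\perp_{X^TA_1^T}\|_F^2\\
&+\sigma_1\|\one^T(X-Y)\|^2+\sigma_2\|(X-Y)\one\|^2 .
\end{align*}
The \emph{regularizers}, with weights $\lambda_i\ge0$, keep the columns and rows of $Y$ near the spaces spanned by the sketches. The \emph{shifts}, with weights $\sigma_i\ge0$, are added so that multiplicative updates can be applied. If $\opt(X)=0$, the $\lambda_i$ are positive, and the sketches are generic with $k_1,k_2\ge r$, then every minimizer reproduces $X$ \cite[Theorem~1 and Corollary~2]{CR}.

Real data have $\opt(X)>0$. For a one-sided sketch adapted to the data, which needs a second pass, the corresponding compressed problem loses only a constant factor \cite[Theorem~2 and Corollary~1]{CR}. The first two questions left open in \cite[Section~6]{CR} concern the two-sided problem \eqref{eq:problem}. Does it have a similar guarantee, as the experiments suggest? And why does it work in practice with $\lambda_1=\lambda_2=0$?

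\subsection{Contributions and outline}
For oblivious sketches, the answer to the first question is negative: \emph{in the worst case, problem \eqref{eq:problem} loses in squared error the same factor that it gains in memory.} \emph{In Section~\ref{sec:lit}}, we compare this with what is known about row and column sketches.

\medskip
\emph{In Section~\ref{sec:lower}}, we prove the lower bound. Fix $r\ge3$ and any oblivious subspace embeddings of bounded distortion, with $\Gamma$ large. There is a nonnegative matrix $X$ of rank $r$ such that, with probability $0.9$,
\[
\text{(I)}\qquad \|X-UV^T\|_F^2\ \ge\ c\,\Gamma\,\opt(X)>0\qquad\text{(in Theorem~\ref{thm:lower})}
\]
at \emph{every stationary point} of \eqref{eq:problem} and for \emph{all} weights. Here $c$ depends only on $r$ and the distortion. So the loss cannot be avoided by tuning the weights, by a good initialization, or by settling for a local minimum. It persists when $\opt(X)$ is arbitrarily small, and it applies to the limits of multiplicative updates with positive iterates (Corollary~\ref{cor:mu}).

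The mechanism is as follows. A typical coordinate vector has the same sketch as some spread-out vector of norm $O(\Gamma^{-1/2})$, which we call a decoy. By adding decoys to both factors, one can lower the contrast in a small block of the matrix by $\delta$ while changing the residuals in $F$ by only $O(\delta\,\Gamma^{-1/2})$. Lower contrast makes room inside the nonnegativity constraints. We plant a few faint rows and columns that can be fitted only if such room is made. The compressed problem then accepts a large error, which it barely sees, in order to remove a small error, which it sees in full.

\medskip
\emph{In Section~\ref{sec:upper}}, we show that the rate in (I) is sharp. Let $m\le n$, take independent Gaussian sketches with $k_2\ge 2r+1$ and $2k_2\le k_1\le m$, and set $\lambda_i=1$, $\sigma_i=0$. For every nonnegative $X$, with probability $0.9$, all global minimizers satisfy
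\[
\text{(II)}\qquad \|X-UV^T\|_F^2\ \le\ C\,\Gamma\,\opt(X)\qquad\text{(in Theorem~\ref{thm:upper})}.
\]
The factor $\Gamma$ is due to nonnegativity. With signed factors and suitable weights, the same objective loses only a constant (Remark~\ref{rem:signed}).

We then turn to the second question. Bound (II) also holds with all weights equal to zero, provided that $\Gamma\opt(X)$ is small compared with the square of the $r$-th singular value of $X$ (Theorem~\ref{thm:gap}). Some such condition is needed. There is a matrix of nonnegative rank exactly $r=4$ for which the unregularized problem has a global minimizer with relative error $1-O(1/\Gamma)$, whatever the sketches are (Proposition~\ref{prop:unreg}). Finally, \emph{in Section~\ref{sec:future}}, we list the cases that remain open.

\section{Related work on two-sided sketching}\label{sec:lit}

Without sign constraints, two-sided sketches are well understood. Explicit reconstruction formulas and their errors are studied in \cite{FCRP,CW09,HMT,TYUC}, with noisy sketches in \cite{MSZ}, and most recently in \cite{EW}. These formulas lose only a constant factor when $k_1,k_2$ are suitable multiples of $r$. \emph{Our lower bound concerns the objective \eqref{eq:problem}, and not the information contained in the sketches}; see Remark~\ref{rem:fix}.

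Apart from \cite{CR}, the closest work is by Wagner and Zuk \cite{WZ}. They consider the first two terms of $F$ over signed matrices of rank $r$. They prove uniqueness for noiseless data of rank exactly $r$, and bound the error of a spectral estimator under noise. They also observe that row and column measurements lack the restricted isometry property. The existence of poorly measured directions does not by itself make minimizers inaccurate: on our example, the signed problem recovers $X$ exactly. \emph{We show that nonnegativity makes every stationary point inaccurate.}

For NMF, random projections on both sides were used in \cite{WL,TS}, where each factor is updated from its own sketch. If one factor is fixed in advance, sketching preserves the nonnegative least squares problem for the other up to a factor $1+\eps$ \cite{CW13}. \emph{In \eqref{eq:problem} both factors can adapt to both sketches, and this is what our example uses.} We know of no earlier lower bound on the approximation factor of \eqref{eq:problem}.

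Two ingredients of the construction are borrowed. Section~\ref{sec:critical} starts from Thomas's matrix of rank three and nonnegative rank four \cite{Thomas}, and follows the description of nonnegative rank by nested polytopes \cite{MSS,GG}. The exchangeability argument for leverage scores in Lemma~\ref{lem:decoy} is the one used for uniform row sampling in \cite{CLMMPS}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_j(X)$ for the $j$-th largest singular value, $Z^\dagger$ for the pseudoinverse, and $\one$ for a vector of ones. The orthogonal projector onto the column space of $Z$ is $P_Z$, and $P_Z^\perp=I-P_Z$. We use the $r\times r$ matrices
\[
\Pi=\diag(0,1,\dots,1),\qquad T_t=\diag(1,t,\dots,t).
\]
Let $\N_r$ be the set of matrices, of a size clear from the context, of the form $UV^T$ with $U,V\ge0$ having $r$ columns. Membership in $\N_r$ is preserved by taking submatrices and by multiplying by nonnegative matrices. The set is closed, as one sees by normalizing the columns of $U$ to sum to one. A feasible pair $(U,V)$ is a \emph{stationary point} of \eqref{eq:problem} if the derivative of the objective toward every other feasible pair is nonnegative. This is equivalent to the Karush--Kuhn--Tucker conditions, and holds at every local minimizer.

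\section{Compressed problems without reliable solutions}\label{sec:lower}

\subsection{Two-sided compression: the lower bound}
We ask only for a weak, scale-free version of the usual subspace embedding property.

\begin{definition}[Oblivious embeddings]
A random matrix $A\in\R^{k\times m}$ is a \emph{$\kappa$-embedding} if, for every fixed $W\in\R^{m\times r}$ with orthonormal columns, with probability at least $0.99$ the matrix $AW$ has rank $r$ and condition number at most $\kappa$.
\end{definition}

A Gaussian matrix with any $k\ge r$ is a $\kappa$-embedding with $\kappa$ depending only on $r$. Subsampled randomized Hadamard transforms and sparse embeddings of the usual sizes are $2$-embeddings \cite{Woodruff}.

\begin{theorem}[Lower bound]\label{thm:lower}
For $r\ge3$ and $\kappa\ge1$ there are $c,C>0$, depending only on $r$ and $\kappa$, with the following property. Let $A_1$ and $A_2^T$ be $\kappa$-embeddings, not necessarily independent, with $\Gamma\ge C$. For every $\delta\in(0,c]$ there is a deterministic matrix $X\in\R_+^{m\times n}$ of rank $r$ with
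\[
s_r(X)\ge c,\qquad 0<\opt(X)\le C\delta^2/\Gamma,
\]
for which the following holds with probability at least $0.9$. For all $\lambda_1,\lambda_2,\sigma_1,\sigma_2\ge0$, every stationary point $(U,V)$ of \eqref{eq:problem} satisfies
\begin{equation}\label{eq:lower}
\|X-UV^T\|_F^2\ \ge\ c\,\delta^2\ \ge\ \frac cC\,\Gamma\,\opt(X).
\end{equation}
If $k_1^2\le m$ and $k_2^2\le n$, then also $\|X\|_F\le C$.
\end{theorem}

\begin{remark}
We note three features of the statement.
\begin{itemize}
\item The event does not depend on the weights, so they may be chosen with full knowledge of $X$ and of the sketches.
\item On this event, $P^\perp_{XA_2}X=0$ and $XP^\perp_{X^TA_1^T}=0$. So a guarantee cannot be rescued by adding these range errors to $\opt(X)$, in analogy with \cite[Theorem~2]{CR}.
\item If $k_1^2\le m$, $k_2^2\le n$ and $\delta=c$, then the best relative error is $O(\Gamma^{-1/2})$, while every stationary point has relative error bounded below by a constant.
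\end{itemize}
\end{remark}

The proof needs one lemma about nonnegativity and one about compression.

\subsection{Nonnegativity: a matrix with no room to spare}\label{sec:critical}
Let $h=r+1$ and
\[
S_\square=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\qquad
S=\begin{pmatrix}\frac12S_\square&0\\0&I_{r-3}\end{pmatrix}\in\R^{h\times h}.
\]
The matrix $S$ is doubly stochastic and has rank $r$. Its diagonal is positive and $S_{ij}S_{ji}=0$ for $i\ne j$. So a nonnegative rank-one summand of $S$ covers at most one diagonal entry, and $S\notin\N_r$.

Write $hS=\one\one^T+L'R'^T$, where $L',R'\in\R^{h\times(r-1)}$ have full column rank and zero column sums. The matrices $S_t=\one\one^T+tL'R'^T$ are nonnegative for $t\in[0,1]$. They lie in $\N_r$ for small $t>0$. Indeed, if $O$ is orthogonal with first row $\one^T/\sqrt r$, then $[\one,\sqrt tL']O$ and $[\one,\sqrt tR']O$ are positive factors. Hence there is a largest $t_*\in[0,1]$ with $S_{t_*}\in\N_r$, and $0<t_*<1$. Put $L_*=[\one,\sqrt{t_*}L']$ and $R_*=[\one,\sqrt{t_*}R']$. Both have rank $r$, and
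\begin{equation}\label{eq:critical}
\begin{gathered}
L_*R_*^T\in\N_r,\qquad L_*T_tR_*^T\ge0\quad\text{for }0\le t\le1/t_*,\\
L_*T_tR_*^T\notin\N_r\quad\text{for }1<t\le1/t_* .
\end{gathered}
\end{equation}
We think of $t$ as the contrast. Lowering it by $\theta$ makes room for perturbations of order $\theta$.

\begin{lemma}\label{lem:cone}
There is $c_0=c_0(r)>0$ with the following property. Let $0<\theta\le1$, $0\le t\le1-\theta$ and $\|\tilde L-L_*\|\le c_0\theta$. Then every vector within distance $c_0\theta$ of a row of $L_*T_t$ is a nonnegative combination of the rows of $\tilde L$. The same holds with $R_*$ in place of $L_*$.
\end{lemma}

\begin{proof}
The $i$-th row of $L_*T_t$ is $\mu^TL_*$, where $\mu=te_i+(1-t)\one/h$ has norm at most $1$ and entries at least $\theta/h$. So the given vector equals $\mu^T\tilde L+v^T$ with $\|v\|\le2c_0\theta$. Take $c_0\le s_r(L_*)/(4h)$. Then $s_r(\tilde L)\ge s_r(L_*)/2$, and $v^T=\nu^T\tilde L$ for some $\nu$ with $\|\nu\|\le4c_0\theta/s_r(L_*)\le\theta/h$. Thus $\mu+\nu\ge0$.
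\end{proof}

\subsection{Compression: decoys}
The next lemma holds for an arbitrary matrix.

\begin{lemma}\label{lem:decoy}
Let $\Phi\in\R^{q\times m}$ and $m\ge800pq$. Let $\mathcal I$ consist of the first $p$ indices in a uniformly random ordering of $\{1,\dots,m\}$. With probability at least $0.98$, for every $i\in\mathcal I$ there is $z_i\in\R^m$, vanishing on $\mathcal I$, such that
\[
\Phi z_i=\Phi e_i,\qquad \|z_i\|_\infty\le\frac{800pq}m,\qquad\|z_i\|^2\le\frac{800pq}m .
\]
\end{lemma}

\begin{proof}
Let $g=200pq$. From the remaining indices, form $N=\lfloor(m-p)/g\rfloor\ge m/(2g)$ consecutive blocks of size $g$. Fix one of the first $p$ positions, with index $i$, and one of the blocks, $\mathcal J$. Restrict $\Phi$ to the columns in $\mathcal J\cup\{i\}$, and let $P$ be the projector onto the row space of this submatrix, extended by zeros. Its trace is at most $q$. Given the set $\mathcal J\cup\{i\}$, the index $i$ is uniform in it, so $\E P_{ii}\le q/g$.

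Call the block good for $i$ if $P_{ii}\le1/2$. This fails with probability at most $2q/g$. For a good block, the vector $z=(Pe_i-P_{ii}e_i)/(1-P_{ii})$ is supported on $\mathcal J$. Since $\Phi Pe_i=\Phi e_i$, it satisfies $\Phi z=\Phi e_i$, and $\|z\|^2=P_{ii}/(1-P_{ii})\le1$.

By Markov's inequality and a union bound, with probability at least $1-4pq/g=0.98$ every $i\in\mathcal I$ has at least $N/2$ good blocks. Let $z_i$ be the average of the vectors from these blocks. Their supports are disjoint, so both $\|z_i\|_\infty$ and $\|z_i\|^2$ are at most $2/N\le4g/m$.
\end{proof}

\subsection{A common descent direction}
We now build $X$. At every nonnegative factorization close to it, we find a feasible direction that decreases all nonzero terms of $F$ at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K$ be a sufficiently large constant depending on $r$ and $\kappa$. In this proof, $\lesssim$ and $O(\cdot)$ hide factors that depend on $r$ and $\kappa$ but \emph{not} on $K$. Assume $\Gamma\ge K^2$ and $\delta\le1/K$, and set
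\[
\eps=\frac K{\sqrt\Gamma}\le1,\qquad b=K\max\Big\{1,\frac{k_1}{\sqrt m},\frac{k_2}{\sqrt n}\Big\},\qquad \eta=\frac\delta K,\qquad\tau=2\delta .
\]
Note that $m/k_1$ and $n/k_2$ are at least $K^2$.

\medskip
\noindent\textbf{Step 1: The matrix.} Let $X=LR^T$, where, up to permutations of the rows chosen in Step 2,
\[
L=\begin{pmatrix}L_*\\ \eps L_*T_{1+\delta}\\ \frac b{\sqrt m}\one e_1^T\end{pmatrix}\in\R^{m\times r},\qquad
R=\begin{pmatrix}R_*\\ \eps R_*T_{1+\delta}\\ \frac b{\sqrt n}\one e_1^T\end{pmatrix}\in\R^{n\times r}.
\]
We call the three groups of rows \emph{main}, \emph{faint} and \emph{background}. For large $K$ we have $(1+\delta)^2\le1/t_*$, so $X\ge0$ by \eqref{eq:critical}. The submatrix $L_*R_*^T$ gives $s_r(X)\gtrsim1$. The submatrix $\eps L_*T_{1+\delta}R_*^T$ gives $X\notin\N_r$, so $\opt(X)>0$.

Define $L_0,R_0$ in the same way with $T_1$ in place of $T_{1+\delta}$. Their rows are nonnegative combinations of the rows of $L_*$ and $R_*$ respectively, because $e_1^T$ is the average row of each. So $L_0R_0^T\in\N_r$, and
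\begin{equation}\label{eq:opt}
\opt(X)\le\|L\Pi R^T-L_0\Pi R_0^T\|_F^2\lesssim\eps^2\delta^2=K^2\delta^2/\Gamma .
\end{equation}

Let $\Omega=\diag(b,1,\dots,1)$. The first column of $L$ has norm comparable to $b$ and is orthogonal to the other columns, and likewise for $R$. Hence
\begin{equation}\label{eq:cond}
\text{all singular values of $L\Omega^{-1}$ and $R\Omega^{-1}$ are comparable to $1$.}
\end{equation}
In particular $\|X\|_F\lesssim b^2$, which gives the last claim of the theorem.

Let $E_1$ be the matrix $L(L^TL)^{-1}$ with its first column replaced by $\one/(\one^TLe_1)$. This column has norm at most $2/b$, and $\one^TL\Pi=0$. Define $E_2$ from $R$ in the same way. Then
\begin{equation}\label{eq:E}
E_1^TL=E_2^TR=I,\qquad\|E_i\Omega\|\lesssim1,\qquad E_ie_1\text{ is a positive multiple of }\one .
\end{equation}

\medskip
\noindent\textbf{Step 2: The event.} Order the rows of $L$ and of $R$ uniformly at random, independently of the sketches. Apply Lemma~\ref{lem:decoy} to $A_1$ with the row $\one^T$ appended, where $\mathcal I$ is the set of the $2h$ main and faint rows. Put $Z_1=\sum_{i\in\mathcal I}z_ie_i^TL\Pi$. Define $Z_2$ from $A_2^T$ and $R$ in the same way. The matrices $Z_i=Z_i\Pi$ are supported on the background rows, whereas $L\Pi$ and $R\Pi$ vanish there. We obtain
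\begin{equation}\label{eq:decoy}
A_1Z_1=A_1L\Pi,\qquad A_2^TZ_2=A_2^TR\Pi,\qquad\one^TZ_i=0,\qquad\|Z_i\|_F\lesssim\Gamma^{-1/2}=\eps/K .
\end{equation}
Moreover, each row of $Z_1$ has norm $O(k_1/m)=O(K^{-1}b/\sqrt m)$, and each row of $Z_2$ has norm $O(K^{-1}b/\sqrt n)$. By \eqref{eq:cond} and the embedding property, we may also require that
\begin{equation}\label{eq:embed}
\text{$A_1L\Omega^{-1}$ and $A_2^TR\Omega^{-1}$ have rank $r$ and condition number $O(1)$.}
\end{equation}
All this holds with probability at least $0.94$. By Fubini's theorem, we can fix the two orderings so that it holds with probability at least $0.94$ over the sketches alone.

From now on we work on this event. We fix any $U,V\ge0$ such that $Y=UV^T$ and $D=X-Y$ satisfy $\|D\|_F\le\eta$, and we show that $(U,V)$ is not stationary. Together with \eqref{eq:opt}, this will prove the theorem.

\medskip
\noindent\textbf{Step 3: Coordinates for $Y$.} Let $M=E_1^TYE_2=I-E_1^TDE_2$. The norm $\|N\|_\Omega:=\|\Omega N\Omega\|$ is submultiplicative and dominates $\|N\|$, $\|\Omega N\|$ and $\|N\Omega\|$, since $\|\Omega^{-1}\|\le1$. By \eqref{eq:E}, $\|M-I\|_\Omega\lesssim\eta$. So we can define $B=2M(I+M)^{-1}$, and expanding in powers of $M-I$ gives
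\begin{equation}\label{eq:M}
\|N-I\|_\Omega\lesssim\eta\qquad\text{for }N\in\{M,\ M^{-1},\ B,\ BM^{-1}\}.
\end{equation}
Put $\hat L=YE_2M^{-1}$ and $\hat R^T=M^{-1}E_1^TY$. Both square factors in $M=(E_1^TU)(V^TE_2)$ are invertible, and therefore
\begin{equation}\label{eq:Y}
Y=\hat LM\hat R^T,\quad E_1^T\hat L=E_2^T\hat R=I,\quad\hat LM=L-DE_2,\quad M\hat R^T=R^T-E_1^TD .
\end{equation}
Let $\Delta_1=L-\hat L$ and $\Delta_2=R-\hat R$. Since $\Delta_1M=DE_2+L(M-I)$, the bounds \eqref{eq:cond} and \eqref{eq:M} give $\|\Delta_1\|_F\lesssim\eta$. Likewise $\|\Delta_2\|_F\lesssim\eta$. In particular, $\hat L\Omega^{-1}$ and $\hat R\Omega^{-1}$ have norm $O(1)$.

\medskip
\noindent\textbf{Step 4: Nonnegativity keeps $\Delta_i$ away from zero.} We claim that
\begin{equation}\label{eq:tilt}
\|\Delta_i\|_F>c_0\eps\delta/4,\qquad\text{and hence}\qquad\tau\|Z_i\|_F\lesssim\|\Delta_i\|_F/K\qquad(i=1,2).
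\end{equation}
By \eqref{eq:Y}, the submatrix of $Y$ in the faint rows and main columns is $\eps\tilde LT_{1+\delta}\tilde R^T$, where $\|\tilde L-L_*\|\le\|\Delta_1\|_F/\eps$ and $\|\tilde R-R_*\|\lesssim\delta/K$. Suppose that $\|\Delta_1\|_F\le c_0\eps\delta/4$. By Lemma~\ref{lem:cone} with $\theta=\delta/4$, the matrices $L_*T_{1-\theta}$ and $R_*T_{1-\theta}$ are obtained from $\tilde L$ and $\tilde R$ by left multiplication with nonnegative matrices. Since $Y\in\N_r$, it follows that $L_*T_tR_*^T\in\N_r$ for $t=(1+\delta)(1-\delta/4)^2\in(1,1/t_*]$. This contradicts \eqref{eq:critical}. The argument for $\Delta_2$ is symmetric, and the second bound in \eqref{eq:tilt} follows from \eqref{eq:decoy}.

\medskip
\noindent\textbf{Step 5: A feasible direction.} Define
\begin{align*}
L^\sharp&=LB-\tau L\Pi M+\tau Z_1(I+M),\\
R^\sharp&=RB^T-\tau R\Pi M^T+\tau Z_2(I+M^T),\\
H&=L^\sharp\hat R^T+\hat L(R^\sharp)^T-2Y .
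\end{align*}
In $L^\sharp$ and $R^\sharp$, the first term moves toward $X$, the second lowers the contrast, and the third hides the second from the sketches.

Each row of $L$ is a row of $L_*T_t$ times a positive scale, where the pair (scale, $t$) is $(1,1)$, $(\eps,1+\delta)$ or $(b/\sqrt m,0)$. By \eqref{eq:M}, $\|B-\tau\Pi M-T_{1-\tau}\|\lesssim\eta$. Recall also that $Z_1$ is supported on the background rows, where its rows have norm $O(1/K)$ times the scale. So, after division by its scale, each row of $L^\sharp$ is within $O(\eta+\tau/K)=O(\delta/K)$ of a row of $L_*T_{t(1-\tau)}$. Here
\[
t(1-\tau)\le(1+\delta)(1-2\delta)\le1-\delta .
\]
By \eqref{eq:Y}, the main rows of $\hat LM$ form a matrix within $O(\delta/K)$ of $L_*$. For large $K$, Lemma~\ref{lem:cone} with $\theta=\delta$ therefore gives $L^\sharp=G_1\hat LM$ for some $G_1\in\R_+^{m\times m}$. Symmetrically, $R^\sharp=G_2\hat RM^T$ for some $G_2\in\R_+^{n\times n}$. Thus $H=G_1Y+YG_2^T-2Y$. This is the derivative of $U(s)V(s)^T$ at $s=0$ along the feasible segment
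\[
U(s)=(1-s)U+sG_1U,\qquad V(s)=(1-s)V+sG_2V,\qquad 0\le s\le1 .
\]

\medskip
\noindent\textbf{Step 6: The direction works for all six terms.} By \eqref{eq:embed}, $P_{XA_2}=P_L$ and $P_{X^TA_1^T}=P_R$, so $P^\perp_{XA_2}X=0$ and $XP^\perp_{X^TA_1^T}=0$. Hence each of the six terms of $F(Y)$, without its weight, has the form $\|\mathcal L(X-Y)\|_F^2$ for a linear map $\mathcal L$. We show that for each of these maps
\begin{equation}\label{eq:goal}
\|\mathcal L(H-D)\|_F\lesssim K^{-1}\|\mathcal L(D)\|_F .
\end{equation}
The construction is symmetric under transposition, so it suffices to treat right multiplication by $A_2$, right multiplication by $\one$, and left multiplication by $P_L^\perp$.

Let $A$ be either $A_2$ or $\one$. In both cases $Z_2^TA=\Pi R^TA$. Put
\[
\rho=R^TA,\qquad\hat\rho=\hat R^TA,\qquad\xi=E_1^TDA=\rho-M\hat\rho .
\]
Then $\|\xi\|_F\le\|\Omega\xi\|_F\lesssim\|DA\|_F$, and
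\begin{equation}\label{eq:DA}
DA=\Delta_1\rho+\hat L\xi,\qquad\text{so}\qquad\|\Delta_1\rho\|_F\lesssim\|DA\|_F .
\end{equation}
Since $(R^\sharp)^TA=(B+\tau\Pi)\rho$, we have
\[
HA=\big(LB\hat\rho+\hat LB\rho-2\hat LM\hat\rho\big)+\tau\big(\hat L\Pi\rho-L\Pi M\hat\rho\big)+\tau Z_1(I+M)\hat\rho .
\]
The identity $B+BM=2M$ turns the first bracket into $\Delta_1B\hat\rho+\hat LB\xi$. The second bracket equals $L\Pi\xi-\Delta_1\Pi\rho$. Subtracting \eqref{eq:DA}, we get
\begin{equation}\label{eq:key}
(H-D)A=\Delta_1(B\hat\rho-\rho-\tau\Pi\rho)+\tau Z_1(I+M)\hat\rho+\big(\hat L(B-I)+\tau L\Pi\big)\xi .
\end{equation}
By \eqref{eq:cond} and \eqref{eq:M}, the matrix in front of $\xi$ has norm $O(\delta)$.

\smallskip
\emph{The sketch, $A=A_2$.} Substitute $\hat\rho=M^{-1}(\rho-\xi)$ in \eqref{eq:key}. The terms that contain $\xi$ have total norm $O(\delta)\|DA_2\|_F$. The other terms add up to
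\[
\big[\Delta_1(BM^{-1}-I-\tau\Pi)\Omega+\tau Z_1\Pi(I+M^{-1})\Omega\big]\,\Omega^{-1}\rho .
\]
By $\Pi\Omega=\Pi$, \eqref{eq:M} and \eqref{eq:tilt}, the square bracket has Frobenius norm $O(\delta\|\Delta_1\|_F+\tau\|Z_1\|_F)=O(\|\Delta_1\|_F/K)$. By \eqref{eq:embed} and \eqref{eq:DA},
\[
0<\|\Delta_1\|_F\,\|\Omega^{-1}\rho\|\lesssim\|\Delta_1\Omega\|_F\;s_r(\Omega^{-1}\rho)\le\|\Delta_1\rho\|_F\lesssim\|DA_2\|_F .
\]
This proves \eqref{eq:goal} for the sketch. It also shows that $F(Y)>0$.

\smallskip
\emph{The shift, $A=\one$.} Since $\one$ is a multiple of $E_2e_1$ and $R^TE_2=\hat R^TE_2=I$, the vectors $\rho$ and $\hat\rho$ are the same multiple of $e_1$. So $\Pi\rho=0$, $Z_1\rho=0$ and $\xi=(I-M)\rho$. It follows that
\[
B\hat\rho-\rho=-(I+M)^{-1}\xi,\qquad Z_1(I+M)\hat\rho=-Z_1\xi .
\]
Every term in \eqref{eq:key} is now a matrix of norm $O(\delta)$ applied to $\xi$, which gives \eqref{eq:goal}.

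\smallskip
\emph{The regularizer.} We have $P_L^\perp\hat L=-P_L^\perp\Delta_1$ and $P_L^\perp D=-P_L^\perp Y=P_L^\perp\Delta_1M\hat R^T$. Therefore
\[
P_L^\perp(H-D)=\tau P_L^\perp Z_1\Pi(I+M)\hat R^T+P_L^\perp\Delta_1\big(M\hat R^T-(R^\sharp)^T\big).
\]
Here $\|\Pi(I+M)\hat R^T\|\le\|\Pi(I+M)\Omega\|\,\|\hat R\Omega^{-1}\|\lesssim1$. By \eqref{eq:cond}, \eqref{eq:M} and \eqref{eq:Y}, both $M\hat R^T$ and $(R^\sharp)^T$ are within $O(\delta)$ of $R^T$. So \eqref{eq:tilt} gives $\|P_L^\perp(H-D)\|_F\lesssim\|\Delta_1\|_F/K$. On the other hand, $E_1^T\Delta_1=0$ and $(I-LE_1^T)L=0$ imply $\Delta_1=(I-LE_1^T)P_L^\perp\Delta_1$. As $\|LE_1^T\|\lesssim1$ and $s_r(M\hat R^T)\ge s_r(R)-O(\eta)\gtrsim1$, we get
\[
\|\Delta_1\|_F\lesssim\|P_L^\perp\Delta_1\|_F\lesssim\|P_L^\perp D\|_F .
\]
This completes the proof of \eqref{eq:goal}.

\smallskip
For large $K$, \eqref{eq:goal} gives $\|\mathcal L(H-D)\|_F\le\frac12\|\mathcal L(D)\|_F$. The derivative of the corresponding term along the segment is then $-2\langle\mathcal L(D),\mathcal L(H)\rangle\le-\|\mathcal L(D)\|_F^2$. Summing with any nonnegative weights,
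\[
\frac{d}{ds}F\big(U(s)V(s)^T\big)\Big|_{s=0}\le-F(Y)<0 .
\]
So every stationary point has $\|X-UV^T\|_F>\delta/K$.
\end{proof}

\begin{corollary}[Multiplicative updates]\label{cor:mu}
On the event of Theorem~\ref{thm:lower}, suppose that the two-sided updates of \cite[Corollary~4]{CR} produce entrywise positive iterates that converge. Then the limit satisfies \eqref{eq:lower}, whatever the starting point was.
\end{corollary}

\begin{proof}
We recall the standard argument that the limit is stationary \cite{BBLPP}. Each entry of a factor is multiplied by $1-g/d$, where $g$ is half of the corresponding partial derivative and the denominator $d$ is positive and bounded along the run. If $g$ has a negative limit, the entry grows geometrically, which is impossible. If $g$ has a positive limit, the entry tends to zero. These are the Karush--Kuhn--Tucker conditions.
\end{proof}

\section{Guarantees that match the lower bound}\label{sec:upper}

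In this section $X\in\R_+^{m\times n}$ is arbitrary, $X_0\in\N_r$ attains \eqref{eq:nmf}, and $X_r$ is a best approximation of rank at most $r$, so $\|X-X_r\|_F^2\le\opt(X)$. Except in Proposition~\ref{prop:unreg}, we assume that
\[
r\ge2,\qquad 2r+1\le k_1,k_2\le\min\{m,n\},
\]
and that $A_1,A_2$ are independent, with independent $N(0,1/k_1)$ and $N(0,1/k_2)$ entries respectively. All constants are now absolute. The weights enter through
\[
w:=1+\lambda_1+\lambda_2+\sigma_1m+\sigma_2n .
\]

We use the following bounds from \cite[Propositions~10.1 and 10.2, Theorem~10.5]{HMT}, and their transposed versions. If $N$ is fixed and $Q$ is fixed with $q$ orthonormal columns, $2\le q\le k_1/2$, then
\begin{equation}\label{eq:gauss}
\begin{gathered}
\E\|A_1N\|_F^2=\|N\|_F^2,\qquad\E\|A_1\|\le1+\sqrt{m/k_1},\qquad\E\|(A_1Q)^\dagger\|\le2e,\\
\E\|P^\perp_{XA_2}X\|_F\le\sqrt2\,\|X-X_r\|_F .
\end{gathered}
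\end{equation}

\begin{lemma}\label{lem:upper}
Let $Q\in\R^{m\times q}$, $2\le q\le k_1/2$, have orthonormal columns and be independent of $A_1$. With probability at least $0.95$, we have $\|P^\perp_{XA_2}X\|_F\lesssim\|X-X_r\|_F$ and $F(X_0)\lesssim w\opt(X)$, and all $Y\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:stab}
\|X-Y\|_F\lesssim\sqrt{F(Y)}+\|P_Q^\perp X\|_F+\sqrt{m/k_1}\,\|P_Q^\perp Y\|_F .
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $0.95$ each of the finitely many random quantities used below is at most a constant times its bound in \eqref{eq:gauss}. The two sketched terms of $F(X_0)$ are then $O(\opt(X))$. For the regularizers, use $\|P^\perp_{XA_2}X_0\|_F\le\|P^\perp_{XA_2}X\|_F+\|X-X_0\|_F$ and its transposed version. The shifts contribute at most $(\sigma_1m+\sigma_2n)\opt(X)$ by the Cauchy--Schwarz inequality. Finally, $A_1Q$ has full column rank almost surely, so
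\[
\|P_Q(X-Y)\|_F\le\|(A_1Q)^\dagger\|\Big(\|A_1(X-Y)\|_F+\|A_1P_Q^\perp X\|_F+\|A_1\|\,\|P_Q^\perp Y\|_F\Big).
\]
Adding $\|P_Q^\perp(X-Y)\|_F\le\|P_Q^\perp X\|_F+\|P_Q^\perp Y\|_F$ gives \eqref{eq:stab}.
\end{proof}

It remains to control $P_Q^\perp Y$. This can be done by the regularizer or by the rank constraint.

\subsection{Two-sided compression: with regularization}

\begin{theorem}[Arbitrary data]\label{thm:upper}
Let $k_1\ge2k_2$ and $\lambda_1>0$. With probability at least $0.9$, problem \eqref{eq:problem} has a minimizer, and every minimizer satisfies
\[
\|X-UV^T\|_F^2\le C\Big(1+\frac m{\lambda_1k_1}\Big)\,w\,\opt(X).
\]
In particular, if $m\le n$, $\lambda_1=\lambda_2=1$ and $\sigma_1=\sigma_2=0$, the right-hand side is $O(\Gamma)\opt(X)$.
\end{theorem}

\begin{proof}
Let $Q$, depending only on $XA_2$, be an orthonormal basis of a $k_2$-dimensional space that contains the columns of $XA_2$. On the event of Lemma~\ref{lem:upper}, $\|P_Q^\perp X\|_F\lesssim\|X-X_r\|_F$. Also $\|P_Q^\perp Y\|_F^2\le F(Y)/\lambda_1$. So \eqref{eq:stab} gives, for all $Y$,
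\begin{equation}\label{eq:coercive}
\|X-Y\|_F^2\lesssim\Big(1+\frac m{\lambda_1k_1}\Big)F(Y)+\|X-X_r\|_F^2 .
\end{equation}
Thus $F$ has bounded sublevel sets and attains its minimum on the closed set $\N_r$. The minimum is at most $F(X_0)\lesssim w\opt(X)$. For the last claim, $m\le n$ implies $m/k_1\le n/k_2$, so $m/k_1\le2\Gamma$.
\end{proof}

\begin{remark}[Signed factors]\label{rem:signed}
In the setting of Theorem~\ref{thm:upper}, take $\lambda_1=m/k_1$ and $\lambda_2=\sigma_1=\sigma_2=0$, and minimize $F$ over all matrices of rank at most $r$. The matrix $Y_0=P_{XA_2}X_r$ is now feasible, and the regularizer vanishes on it. It is independent of $A_1$, and
\[
\|X-Y_0\|_F\le\|P^\perp_{XA_2}X\|_F+\|X-X_r\|_F,\qquad (X-Y_0)A_2=P_{XA_2}(X-X_r)A_2 .
\]
So, with probability at least $0.9$, both \eqref{eq:coercive} and $F(Y_0)\lesssim\|X-X_r\|_F^2$ hold. Every minimizer then has error $O(\|X-X_r\|_F)$. This argument is unavailable for NMF because projection does not preserve $\N_r$.
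\end{remark}

\begin{remark}[A different objective]\label{rem:fix}
The same sketches do determine a good nonnegative factorization, by the reconstruct-then-project argument of \cite{TYUC}. Let $Q$ be an orthonormal basis for the columns of $XA_2$, and $\hat X=Q(A_1Q)^\dagger A_1X$. If $k_1\ge2k_2+1$, then $\E\|X-\hat X\|_F\le2\|X-X_r\|_F$ by \cite[Theorem~4.3]{TYUC}. A matrix $Y\in\N_r$ closest to $\hat X$ satisfies $\|X-Y\|_F\le2\|X-\hat X\|_F+\|X-X_0\|_F$, and so $\E\|X-Y\|_F\le5\sqrt{\opt(X)}$. Here the candidate $Y$ is never sketched, so decoys are of no use to it.
\end{remark}

\subsection{Two-sided compression: without regularization}
If $X$ has $r$ strong directions, a candidate of rank $r$ must spend all of its rank on them. The rank constraint then does the work of the regularizers. The next theorem is a stable version of the uniqueness statement in \cite[Lemma~1]{WZ}. It allows $\lambda_1=\lambda_2=0$ and $k_1=k_2$.

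\begin{theorem}[Data with a spectral gap]\label{thm:gap}
There are absolute constants $c,C>0$ such that the following holds for any fixed nonnegative weights. If $\Gamma\,w\opt(X)<c\,s_r(X)^2$, then with probability at least $0.9$, problem \eqref{eq:problem} has a minimizer, and every minimizer satisfies
\[
\|X-UV^T\|_F^2\le C\,\Gamma\,w\,\opt(X).
\]
\end{theorem}

For small $\delta$, the matrices of Theorem~\ref{thm:lower} satisfy this hypothesis. So for $r\ge3$ and zero weights, the factor $\Gamma$ is sharp here as well.

\begin{proof}
Transposing if necessary, assume $m/k_1\le2\Gamma$. Let $X_r=Q\Sigma W^T$ be a compact singular value decomposition and put $\nu=\sqrt{w\opt(X)}$. With probability at least $0.9$, the conclusions of Lemma~\ref{lem:upper} hold for this $Q$, and also $\|(W^TA_2)^\dagger\|\lesssim1$ and $\|(X-X_r)A_2\|_F\lesssim\nu$.

Take $Y\in\N_r$ with $F(Y)\le F(X_0)\lesssim\nu^2$. Let $P$ project onto an $r$-dimensional space containing the columns of $Y$, and let $P^\perp=I-P$. Since
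\[
P^\perp X_rA_2=P^\perp(X-Y)A_2-P^\perp(X-X_r)A_2,
\]
we have $\|P^\perp X_r\|_F=\|P^\perp Q\Sigma\|_F\lesssim\nu$. The projectors $P$ and $P_Q$ have equal rank, so $\|P_Q^\perp P\|=\|P^\perp Q\|\lesssim\nu/s_r(X)$. The identity
\[
P_Q^\perp Y=P_Q^\perp P(Y-X)+P_Q^\perp P(X-X_r)-P_Q^\perp P^\perp X_r
\]
and \eqref{eq:stab} now give
\[
\|X-Y\|_F\lesssim\sqrt\Gamma\,\nu+\frac{\sqrt\Gamma\,\nu}{s_r(X)}\,\|X-Y\|_F .
\]
For small $c$ the last term can be absorbed, so $\|X-Y\|_F\lesssim\sqrt\Gamma\,\nu$. In particular, the set of such $Y$ is compact and contains a minimizer.
\end{proof}

Without the gap, the assumption of positive regularization in \cite[Theorem~1]{CR} cannot be dropped. This is so even if the target rank equals the nonnegative rank and the sketches are adapted to the data.

\begin{proposition}\label{prop:unreg}
Let $r=4$, $m\ge k_1+6$ and $n\ge k_2+6$. There is a matrix $X\in\N_4\setminus\N_3$ with the following property. For all $A_1,A_2$ and all $\sigma_1,\sigma_2\ge0$, problem \eqref{eq:problem} with $\lambda_1=\lambda_2=0$ has a global minimizer with
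\[
\frac{\|X-UV^T\|_F^2}{\|X\|_F^2}\ge\Big(1-\frac{k_1+5}m\Big)\Big(1-\frac{k_2+5}n\Big).
\]
\end{proposition}

\begin{proof}
Let $U_0\in\R^{m\times4}$ and $V_0\in\R^{n\times4}$ consist of $S_\square$ followed by rows of ones, and let $X=U_0V_0^T$. The four rows of the submatrix $S_\square S_\square^T$ have pairwise incomparable supports. In any nonnegative factorization of it, so do the rows of the left factor. A set with three elements has no four pairwise incomparable subsets, so $X\notin\N_3$.

Let $z_1$ be a vertex of the polytope of vectors $z\in[-1,1]^m$ that vanish in the first four coordinates and satisfy $A_1z=0$ and $\one^Tz=0$. At least $m-k_1-5$ of its entries are $\pm1$. Choose $z_2$ in the same way for $A_2^T$. The vector $a=(1,-1,1,-1)^T$ satisfies $U_0a=0$ and $V_0a=0$. So $U=U_0+z_1a^T$ and $V=V_0+z_2a^T$ are nonnegative, $UV^T=X+4z_1z_2^T$, and $F(UV^T)=0$. The entries of $X$ are at most $4$, and the bound follows.
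\end{proof}

\section{Conclusion and future directions}\label{sec:future}

For fixed rank $r\ge3$ and oblivious embeddings of bounded distortion, no choice of weights gives the two-sided problem \eqref{eq:problem} a worst-case approximation factor below the order of $\Gamma$. Gaussian sketches of suitable sizes attain this order. The lower bound holds at all stationary points, so it applies to every solver that converges to one. For a constant factor, one can adapt the sketch to the data as in \cite{CR}, or change the objective as in Remark~\ref{rem:fix}.

Our result is a worst-case statement for large $\Gamma$, with constants that we have not optimized, and it does not conflict with the experiments in \cite{CR}. It would be useful to find conditions on the data under which \eqref{eq:problem} loses only a constant. The construction needs a gap between rank and nonnegative rank, which does not exist for $r\le2$, so these two ranks remain open. So do oblivious sketches of unbounded distortion, and the bound of Theorem~\ref{thm:upper} for $k_1=k_2$ without a spectral gap.

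Finally, the methods of \cite{WL,TS} update each factor from one sketch only. Their fixed points need not be stationary for \eqref{eq:problem}, so Theorem~\ref{thm:lower} does not cover them. We do not know whether they avoid the factor $\Gamma$.

\end{document}
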